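\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Optimal Status Updating with a Finite Battery under Signal-Dependent and Non-Monotone Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source harvests energy units at Poisson times, stores at most $B$ of them, and spends one on each status update. Updates are delivered instantly. For penalties that are non-decreasing functions of the age of information, Bacinoglu, Sun, Uysal and Mutlu proved that a monotone threshold policy is optimal, and related its full-battery threshold to the optimal cost. We extend this theorem to every non-negative penalty process that restarts at updates, is independent of the energy arrivals, and satisfies an integrability condition and a growth condition. The process may be random and observed by the source, and it need not be monotone or Markov. We construct an optimal policy whose update regions are nested in the battery level. With a full battery, it updates when the Gittins index of the penalty reaches the optimal cost. Under further smoothness and moment assumptions, we find the exact $1/B^2$ term of the optimal cost. For tracking a Wiener process from its last sample, at unit harvesting rate, error thresholds $\beta_1\ge\dots\ge\beta_B$ are optimal and the minimum mean-square error is $\beta_B^2/3=1/6+25\pi^2/(54B^2)+o(B^{-2})$. For this problem and for non-decreasing age penalties, we also prove that the optimal cost is convex in $B$.
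\end{abstract}

\begin{IEEEkeywords}
Age of information; energy harvesting; battery capacity; remote estimation; threshold policy; optimal stopping; Gittins index.
\end{IEEEkeywords}

\section{Introduction}

The \emph{Age of Information} (AoI) \cite{Kaul} records how old the receiver's knowledge of a source is. When updates are generated at times $0=Z_0\le Z_1\le\cdots$ and arrive without delay, the age is
\[
\Delta(t)=t-\max\{Z_n:Z_n\le t\}.
\]
A source that runs on harvested energy cannot keep the age as small as it likes. Spending energy early risks a long outage, and saving it risks losing new energy to a full battery.

Bacinoglu, Sun, Uysal and Mutlu \cite{BSUM} resolved this tradeoff for Poisson energy arrivals and a penalty $p(\Delta(t))$, where $p$ is non-decreasing, unbounded and of sub-exponential growth. Their Theorems 1--3 state that it is optimal to update once the age reaches a threshold $\tau_\ell$ determined by the battery level $\ell$, that $\tau_1\ge\dots\ge\tau_B$, and that $p(\tau_B)$ is the minimum average penalty.

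Two common situations lie outside that theorem. First, a sensor usually sees the signal that it reports. It can then react to the actual estimation error, which is random and moves both up and down \cite{SPU}. Second, even a penalty determined by the age can fail to be monotone, as happens in prediction problems \cite{SS}. This paper shows that the structure found in \cite{BSUM} holds in both situations. What it requires is that an update restarts the penalty.

The method is to attach a price to each stored energy unit and to index the price by the number of \emph{free} slots in the battery. For a trial value of the average cost, these prices obey a recursion that does not involve the capacity. The optimal policy and the large-battery behavior both follow from this recursion.

\subsection{Contributions}
Throughout, energy arrives in units at Poisson times, and updates are error-free and instantaneous.
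\begin{itemize}
\item For every penalty process satisfying Definition~\ref{def:pen} and every $B$, we characterize the optimal cost and construct an optimal policy with nested update regions (Theorem~\ref{th:main}). The full-battery region is where a Gittins index is at least the optimal cost (Theorem~\ref{th:full}). The structure theorems of \cite{BSUM} are a special case (Corollary~\ref{cor:age}).
\item Under the smoothness and moment condition (A3), we determine the leading term of the loss caused by a finite battery, including its constant (Theorem~\ref{th:asym}).
\item For a Wiener process estimated by its last sample, we prove that ordered error thresholds are optimal and evaluate this constant (Theorem~\ref{th:wiener}). A sensor with two storage slots that watches the signal outperforms every signal-independent policy, whatever the battery size of the latter (Section~\ref{sec:num}).
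\item For non-decreasing age penalties and for the Wiener problem, the optimal cost is convex in $B$ (Theorem~\ref{th:convex}). Diminishing returns were observed numerically in \cite{BSUM}, for the linear penalty and $B\le4$.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them for small batteries, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Related Work}\label{sec:rel}

Age minimization with Poisson energy arrivals was studied in \cite{BU,WYW}, where the unit and infinite batteries were treated. General capacities were handled in \cite{BSUM} and, for the linear penalty, by Arafa, Yang, Ulukus and Poor \cite{AYUP}, who also expressed the thresholds recursively in terms of the optimal age. These two papers are the closest to ours. Threshold structure for the average age has recently been studied with rateless coding as well \cite{Rateless}.

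Without a battery, signal-dependent sampling of Wiener and Ornstein--Uhlenbeck processes has been studied under rate constraints, sample budgets and queueing delays \cite{AB,RMB,SPU,OS}. The limiting error $1/6$ in Theorem~\ref{th:wiener} is the known value under an average sampling rate constraint. Shisher and Sun \cite{SS} connected non-monotone age penalties to the Gittins index, also without a battery.

With a battery, Nayyar, Ba\c{s}ar, Teneketzis and Veeravalli \cite{NBTV} proved that energy-dependent error thresholds are optimal in discrete time, over a finite horizon and under symmetry assumptions. They optimize the estimator too, which we do not. Leong, Dey and Quevedo \cite{LDQ} obtained thresholds in the battery level for discrete-time scheduling based on the error covariance. Our structure theorem concerns the long-run average cost in continuous time, and it needs no symmetry, ordering or Markov property of the penalty.

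Inverse-square tradeoffs are familiar from power and delay problems \cite{BG}, and a utility loss of order $(\log B)^2/B^2$ for energy harvesting nodes is achieved in \cite{SK}.

Several ideas in our proofs have earlier sources. The decreasing marginal value of energy is central to \cite{BSUM}. Solving for marginal values at a trial average cost appears in \cite{AYUP} and in queueing control \cite{GH}. Maximizing a ratio over stopping times follows Gittins \cite{Gittins}. The proof of Theorem~\ref{th:asym} counts the steps of a recursion through a bottleneck, as in \cite{PM}. The interleaving used for Theorem~\ref{th:convex} is in the spirit of Hajek's work on regular splitting \cite{Hajek}.

\section{System Model}\label{sec:model}

Energy units arrive according to a Poisson process $H(t)$. We choose the time unit so that its rate is $1$. The battery level $E(t)\in\{0,\dots,B\}$ starts at $0$, and a unit that finds the battery full is lost. Each update uses one unit. An arrival at time $t$ is handled before any update at time $t$. We write $X_n=Z_n-Z_{n-1}$ and call the period that begins at $Z_{n-1}$ the $n$-th \emph{cycle}.

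We first describe a reference cycle, with time measured from its start. A right-continuous filtration $(\mathcal S_t)$ represents what the source sees of the signal. A rate-one Poisson process $N$, independent of $\mathcal S_\infty$, counts the energy arrivals, which occur at times $Y_1<Y_2<\cdots$. Let $(\F_t)$ be the usual augmentation of the filtration generated by both.

\begin{definition}\label{def:pen}
A \emph{penalty process} is a non-negative $(\mathcal S_t)$-progressively measurable process $(c_t)$ such that:
\begin{itemize}
\item[(A1)] $C_2:=\E\int_0^{Y_2}c_t\,dt<\infty$.
\item[(A2)] For some $\lambda^\dagger>\lambda_g:=\E\int_0^{Y_1}c_t\,dt$, the variable $M:=\sup_{t\ge0}\int_0^t(\lambda^\dagger-c_s)\,ds$ is integrable.
\end{itemize}
\end{definition}

The number $\lambda_g$ is the average cost of updating at every energy arrival. Thus (A2) is a quantitative way of saying that never updating is worse than this greedy policy.

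Let $\mathcal G_n$ be the information available upon the $n$-th update. We assume that updates restart the penalty: the signal and arrivals of the $n$-th cycle form a copy of the reference cycle, independent of $\mathcal G_{n-1}$. If $c^{(n)}$ is the penalty process of that copy, the penalty at time $t\in[Z_{n-1},Z_n)$ is $C(t)=c^{(n)}_{t-Z_{n-1}}$.

\begin{definition}
A policy is \emph{online} if every update finds a unit in the battery and, given $\mathcal G_{n-1}$, the duration $X_n$ is a finite stopping time of the $n$-th cycle. This stopping time may depend measurably on the whole past.
\end{definition}

The problem is to find
\begin{equation}\label{eq:prob}
\bar p^*_B=\inf_{\pi\text{ online}}\ \limsup_{T\to\infty}\frac1T\,\E\int_0^TC(t)\,dt .
\end{equation}

\begin{proposition}\label{prop:ex}
The following are penalty processes.
\begin{itemize}
\item[(a)] $c_t=p(t)$, where $p\ge0$ is Borel, $\int_0^\infty(1+t)e^{-t}p(t)\,dt<\infty$, and
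\[
\liminf_{t\to\infty}\frac1t\int_0^tp(s)\,ds>\int_0^\infty e^{-t}p(t)\,dt.
\]
Given the integrability, the last condition holds whenever $p$ is non-decreasing and not constant on $(0,\infty)$.
\item[(b)] $c_t=W_t^{\mathsf T}QW_t$, where $W$ is a standard Wiener process in any finite dimension and $Q\neq0$ is positive semidefinite. Here $\lambda^\dagger$ can be taken arbitrarily large.
\item[(c)] $c_t=O_t^2$, where $dO_t=-\alpha O_t\,dt+dW_t$, $O_0=0$ and $\alpha>0$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:ex}.\end{proof}

Case (a) contains all penalties of \cite{BSUM}. Case (b) is the error of a receiver that holds the last sample of a Wiener process. Case (c) is the error of a receiver that extrapolates the last sample of an Ornstein--Uhlenbeck process along its mean. In all three cases the strong Markov property gives the restart assumption, and every energy-feasible non-decreasing sequence of finite stopping times is an online policy.

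\section{Main Results}\label{sec:main}

When the penalty is random, age thresholds are replaced by regions.

\begin{definition}
A policy is \emph{monotone} if there are sets $\D_1\subseteq\dots\subseteq\D_B$ of pairs (age, signal history since the last update) such that the next update is sent at the first time $t$ at which $E(t)\ge1$ and the current pair lies in $\D_{E(t)}$.
\end{definition}

The monotone threshold policies of \cite{BSUM} are those with $\D_\ell=\{\text{age}\ge\tau_\ell\}$.

Let $\T$ be the set of $(\F_t)$-stopping times with $\E\int_0^\tau(1+c_t)\,dt<\infty$. By (A1), it contains $Y_1$, $Y_2$ and all bounded stopping times. For $\lambda<\lambda^\dagger$, put $d_k(\lambda)=0$ for $k\le0$. For $k\ge1$, define
\begin{align}
R_k(\lambda,\tau)&=\E\Big[\int_0^\tau(\lambda-c_t)\,dt+\sum_{j=1}^{N_\tau-1}d_{k-j}(\lambda)\Big],\label{eq:R}\\
g_k(\lambda)&=\sup\{R_k(\lambda,\tau):\tau\in\T,\ \tau\ge Y_1\},\label{eq:g}\\
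d_k(\lambda)&=\sup\Big\{\frac{R_k(\lambda,\tau)}{\Pr(\tau<Y_1)}:\tau\in\T,\ \Pr(\tau<Y_1)>0\Big\}.\label{eq:d}
\end{align}
Empty sums are zero, and the value $+\infty$ is allowed. We write $y_k(\lambda)=\lambda+d_k(\lambda)$. One can read $d_k$ as the price of the top stored unit when $k$ slots are free.

\begin{lemma}\label{lem:rec}
The price $d_k(\lambda)$ is non-decreasing in $k$ and in $\lambda$. Each $g_k$ has a unique zero $\lambda_k$, is negative to its left, and is positive to its right. Moreover, $\lambda_g\ge\lambda_1\ge\lambda_2\ge\dots\ge0$, $d_{k-1}(\lambda_k)\le C_2$, and $d_k(\lambda)<\infty$ for $\lambda<\lambda_k$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:rec}.\end{proof}

For capacity $B$ and $0\le k<B$, let
\begin{equation}\label{eq:U}
U^k_t=\esssup_{\tau\in\T,\ \tau\ge t}\E\Big[\int_t^\tau\big(y_{k-(N_s-N_t)}(\lambda_B)-c_s\big)\,ds\ \Big|\ \F_t\Big].
\end{equation}
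This is the gain from postponing the update at age $t$ when $k$ slots are free. Appendix~\ref{app:stop} shows that $U^k$ has a right-continuous version depending only on the signal history. We always use this version.

\begin{theorem}\label{th:main}
For every penalty process and every $B\ge1$, the optimal cost is $\bar p_B^*=\lambda_B$. More precisely:
\begin{itemize}
\item[(i)] Every online policy satisfies $\liminf_{T\to\infty}T^{-1}\E\int_0^TC(t)\,dt\ge\lambda_B$.
\item[(ii)] The sets $\D^B_\ell=\{U^{B-\ell}=0\}$ satisfy $\D^B_1\subseteq\dots\subseteq\D^B_B$. The monotone policy that they define is online and has average penalty $\lambda_B$.
\item[(iii)] $\D^B_\ell\subseteq\D^{B+1}_{\ell+1}$ for $1\le\ell\le B$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

To extend the identity $p(\tau_B)=\bar p^*_B$, we replace the current penalty by its \emph{Gittins index}
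\[
\gamma_t=\essinf_{\tau\in\T,\ \tau>t}\frac{\E[\int_t^\tau c_s\,ds\mid\F_t]}{\E[\tau-t\mid\F_t]}.
\]

\begin{theorem}\label{th:full}
For every penalty process and each age $t$, the following hold almost surely. The cycle is in $\D_B^B$ at age $t$ if and only if $\gamma_t\ge\bar p_B^*$. It is in $\D^B_\ell$ whenever $\gamma_t\ge y_{B-\ell}(\lambda_B)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:full}.\end{proof}

Large batteries are governed by a stopping problem that has no battery. For $y<\lambda^\dagger$, let
\[
\Psi(y)=\sup_{\tau\in\T}\E\int_0^\tau(y-c_t)\,dt.
\]
Let $\sigma(y)$ be the first time at which the gain from continuing in this problem is zero. It is optimal by Lemma~\ref{lem:stop}. Put $m(y)=\E\,\sigma(y)$.

\begin{theorem}\label{th:asym}
Suppose that a penalty process also satisfies:
\begin{itemize}
\item[(A3)] There is $y_*<\lambda^\dagger$ with $m(y_*)=1$, the derivative $\kappa=m'(y_*)$ exists and is positive, and $\E\,e^{r\sigma(\bar y)}<\infty$ for some $r>0$ and some $\bar y\in(y_*,\lambda^\dagger)$.
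\end{itemize}
Then, as $B\to\infty$,
\[
\bar p^*_B=y_*-\Psi(y_*)+\frac{\pi^2\big(\E[\sigma(y_*)^2]\big)^2}{2\kappa B^2}+o(B^{-2}).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:asym}.\end{proof}

Since $\E[\sigma(y_*)^2]=1+\operatorname{Var}\sigma(y_*)$, the constant combines two sources of battery fluctuation. One is the Poisson harvest, and the other is the irregular timing of signal-triggered updates.

\subsection{Age-Penalty and Wiener Process Cases}

\begin{corollary}\label{cor:age}
Let $p$ be as in Proposition~\ref{prop:ex}(a). Then the $\D^B_\ell$ are nested deterministic sets of ages, and
\[
\D^B_B=\Big\{t:\ \inf_{s>t}\frac1{s-t}\int_t^sp(u)\,du\ge\bar p_B^*\Big\}.
\]
If $p$ is also non-decreasing, then $\D^B_\ell=[\tau_\ell,\infty)$, where $\tau_\ell=\inf\{t:p(t+)\ge y_{B-\ell}(\lambda_B)\}\in[0,\infty]$. In that case $\tau_1\ge\dots\ge\tau_B$, $\tau_B<\infty$, and, with $p(0-)=0$,
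\[
p(\tau_B-)\le\bar p^*_B\le p(\tau_B+).
\]
If $p$ is in addition continuous, then $p(\tau_B)=\bar p_B^*$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:full}.\end{proof}

The one-sided limits are needed when $p$ has jumps. For $p(t)=\lfloor t\rfloor$, we have $g_B(0)=-\lambda_g<0$, so $0<\bar p_B^*\le\lambda_g=1/(e-1)$. The optimal cost is then not a value of $p$.

By the \emph{Wiener problem} we mean the case $c_t=W_t^2$, where $W$ is a scalar standard Wiener process observed by the source.

\begin{theorem}\label{th:wiener}
In the Wiener problem with capacity $B$, there are finite thresholds $\beta_1\ge\dots\ge\beta_B$ such that it is optimal to update as soon as $E(t)\ge1$ and the absolute error is at least $\beta_{E(t)}$. Moreover, $\bar p^*_B=\beta_B^2/3$, and
\[
\bar p^*_B=\frac16+\frac{25\pi^2}{54B^2}+o(B^{-2})\qquad(B\to\infty).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:wiener}.\end{proof}

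By Brownian scaling, a harvesting rate $\mu_H$ divides the mean-square error by $\mu_H$ and the thresholds by $\sqrt{\mu_H}$.

\begin{theorem}\label{th:convex}
For every non-decreasing $p$ as in Proposition~\ref{prop:ex}(a), and for the Wiener problem,
\[
\bar p^*_{B-1}-\bar p^*_B\ \ge\ \bar p^*_B-\bar p^*_{B+1}\qquad(B\ge2).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

\subsection{An Algorithm for Finding the Optimal Cost}

Lemma~\ref{lem:rec} turns \eqref{eq:prob} into a bisection on $[0,\lambda_g]$. At a trial value $\lambda$, compute $d_1(\lambda),\dots,d_{B-1}(\lambda)$ in this order, and then $g_B(\lambda)$. If all are finite and $g_B(\lambda)<0$, move the lower endpoint to $\lambda$. Otherwise move the upper endpoint. Provided that the single-cycle problems \eqref{eq:g} and \eqref{eq:d} can be solved, $q$ rounds determine $\bar p^*_B$ to within $2^{-q}\lambda_g$. The same prices serve all capacities.

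\section{Numerical Results}\label{sec:num}

We evaluate the recursion for the Wiener problem. Let $\lambda>0$ and $x=\sqrt{6\lambda}$. By \eqref{eq:phi} below, $g_1(\lambda)$ is attained by the first time $\tau'\ge Y_1$ at which $W^2\ge3\lambda$. The variable $\sqrt2|W_{Y_1}|$ is exponential with mean $1$. Therefore
\[
g_1(\lambda)=\lambda-1+\tfrac16\,\E(3\lambda-W_{Y_1}^2)_+^2=\tfrac1{24}\big[x^4-8e^{-x}(x^2+3x+3)\big].
\]
Its zero is $\bar p^*_1\approx0.633$.

For $B=2$, take $\lambda=1/2$, so that $x=\sqrt3$ and $g_1(1/2)>-0.29$. Using $\sigma(1/2)$ in \eqref{eq:d} gives
\[
d_1(1/2)\ge\frac{\Psi(1/2)}{\E\,e^{-\sigma(1/2)}}=\frac38\cosh\sqrt3>1.09.
\]
Also,
\[
\Pr(N_{\tau'}\ge2)=\int_0^{\sqrt3}e^{-u}\Big(1-\frac{\cosh u}{\cosh\sqrt3}\Big)du>0.44 .
\]
Hence $g_2(1/2)\ge g_1(1/2)+d_1(1/2)\Pr(N_{\tau'}\ge2)>0$, which proves $\bar p_2^*<1/2$.

When the update times are independent of the signal, the mean-square error equals the average age \cite{SPU}. The average age is at least $1/2$ for every battery size \cite{BU,WYW}. Table~\ref{tab} compares the two classes of policies.

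\begin{table}[h]
\centering
\caption{Minimum mean-square error for a Wiener process at unit harvesting rate}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
&$B=1$&$B=2$&$B\to\infty$\\\hline
Signal-independent policies \cite{BSUM}&$0.90$&$0.72$&$1/2$\\\hline
All online policies&$0.633$&$<1/2$&$1/6$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

With Poisson energy arrivals and instantaneous delivery, a monotone policy is optimal for every restarting penalty process that is independent of the arrivals and satisfies (A1) and (A2). Its full-battery rule compares a Gittins index with the optimal cost. One recursion gives the optimal cost for all capacities and, under (A3), its exact inverse-square term. Convexity in the capacity was proved for non-decreasing age penalties and for the Wiener problem; we do not claim it for other penalty processes.

\appendix

\subsection{The Proof of Proposition \ref{prop:ex}}\label{app:ex}

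By independence, $C_2=\int_0^\infty(1+t)e^{-t}\,\E c_t\,dt$ and $\lambda_g=\int_0^\infty e^{-t}\,\E c_t\,dt$. This gives (A1) in all cases.

In case (a), choose $\lambda^\dagger$ strictly between $\lambda_g$ and the limit inferior. Then $M$ is a finite constant. If $p$ is non-decreasing and not constant on $(0,\infty)$, the limit inferior equals $\sup p$, which exceeds $\lambda_g$.

For the other cases, splitting time into unit intervals gives
\[
\E M\le\lambda^\dagger\sum_{n\ge0}(n+1)q_n,\qquad q_n=\Pr\Big(\int_0^nc_t\,dt<\lambda^\dagger(n+1)\Big).
\]
In case (b), $c_t$ dominates a positive multiple of the square of a scalar Wiener process. It is therefore enough to treat $c_t=W_t^2$ with arbitrary $\lambda^\dagger>0$. The Cameron--Martin formula $\E\exp(-\frac{\zeta^2}2\int_0^nW_t^2dt)=(\cosh\zeta n)^{-1/2}$ \cite{RY} yields
\[
q_n\le\sqrt2\exp\big(\zeta^2\lambda^\dagger(n+1)/2-\zeta n/2\big).
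\]
This decays exponentially if $0<\zeta<1/\lambda^\dagger$.

In case (c), $\E O_t^2<1/(2\alpha)$, so we may choose $\lambda^\dagger\in(\lambda_g,1/(2\alpha))$. It\^o's formula gives
\[
2\alpha\int_0^nO_t^2\,dt=n-O_n^2+2\int_0^nO_t\,dW_t.
\]
The last two terms have sixth moments $O(n^3)$, by the Burkholder--Davis--Gundy inequality and the boundedness in $t$ of each moment of $O_t$. Markov's inequality gives $q_n=O(n^{-3})$. \qed

\subsection{Useful Results on Optimal Stopping}\label{app:stop}

We use two classical facts, valid under the usual conditions.

First, let $G$ be continuous and adapted, with $\E\sup_{t\le n}|G_t|<\infty$. Its Snell envelope $S^n_t=\esssup_{t\le\tau\le n}\E[G_\tau\mid\F_t]$ is the smallest right-continuous supermartingale dominating $G$ on $[0,n]$. For a stopping time $\nu\le n$, the first $t\ge\nu$ with $S^n_t=G_t$ maximizes $\E G_\tau$ over $\nu\le\tau\le n$, and the maximum is $\E S^n_\nu$. See \cite[Ch.~II]{ElK} and \cite[Sec.~2.1]{PS}.

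Second, an increasing limit of right-continuous supermartingales is almost surely right-continuous \cite[Ch.~VI]{DM}.

Call a real sequence $v=(v_0,v_1,\dots)$ \emph{admissible} if it is eventually constant, with limit $v_\infty<\lambda^\dagger$. For such $v$, put
\[
G_t=\int_0^t(v_{N_s}-c_s)\,ds,\qquad\Phi(v)=\sup_{\tau\in\T}\E G_\tau,\qquad V^v_t=\esssup_{\tau\in\T,\ \tau\ge t}\E[G_\tau-G_t\mid\F_t].
\]

\begin{lemma}\label{lem:stop}
The process $V^v\ge0$ has a right-continuous version. For $\nu\in\{0,Y_1\}$, the time $\tau^v_\nu=\inf\{t\ge\nu:V^v_t=0\}$ lies in $\T$ and maximizes $\E G_\tau$ over $\tau\in\T$ with $\tau\ge\nu$. If $v\ge v'$ termwise, then $\tau_0^v\ge\tau_0^{v'}$.
\end{lemma}

\begin{proof}
If $v_j=v_\infty$ for $j\ge j_0\ge1$, then
\begin{equation}\label{eq:coerc}
G_t\le M+Y_{j_0}\max_j|v_j-v_\infty|-(\lambda^\dagger-v_\infty)t .
\end{equation}
The envelopes $S^n$ increase to a finite right-continuous process $S$. Since $G_{\tau\wedge n}\to G_\tau$ in $L^1$ for $\tau\in\T$, the process $S-G$ is a version of $V^v$.

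Let $\rho_n$ be the first $t\ge\nu\wedge n$ with $S^n_t=G_t$. These times increase to a limit $\rho$ with $\nu\le\rho\le\tau_\nu^v$. The numbers $\E G_{\rho_n}\ge\E G_{\nu\wedge n}$ are bounded below. By \eqref{eq:coerc}, $\E\rho_n$ is bounded, and hence so is $\E\int_0^{\rho_n}c_t\,dt$. Thus $\rho\in\T$. For $\tau\in\T$ with $\tau\ge\nu$,
\[
\E G_\rho=\lim_n\E G_{\rho_n}\ge\lim_n\E G_{\tau\wedge n}=\E G_\tau,
\]
so $\rho$ is optimal.

Next, $\E S^n_{\rho\wedge n}\le\E S^n_{\nu\wedge n}=\E G_{\rho_n}$. Fatou's lemma, applied to $S^n_{\rho\wedge n}-G_{\rho\wedge n}\ge0$, gives $S_\rho=G_\rho$. Hence $\rho=\tau^v_\nu$. The last claim follows from $V^v\ge V^{v'}\ge0$.
\end{proof}

We now obtain the version of $U^k$ used in the theorems. On $\{N_t=j\}$, the variable $U^k_t$ equals $V^v_t$ for the sequence $v_i=y_{k-(i-j)_+}(\lambda_B)$. Joining these processes at the arrival times gives a right-continuous version.

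For fixed $t$, the reward in \eqref{eq:U} is adapted to the filtration generated by the signal and the arrivals after $t$. Adding the arrivals up to $t$ enlarges this filtration by an independent $\sigma$-field. Such an enlargement preserves supermartingales, and hence Snell envelopes. So $U_t^k$ is $\mathcal S_t$-measurable up to null sets. Likewise, $V^v$ depends only on the signal when $v$ is constant. Therefore $\sigma(y)=\tau_0^{(y,y,\dots)}$ is independent of $N$.

Finally, compensating the $(j+1)$-th jump of $N$ gives $\E\int_0^\tau\one\{N_t=j\}\,dt=\Pr(N_\tau>j)$ for $\tau\in\T$. Suppose that $d_{k-1}(\lambda)<\infty$, let $d$ be real, and take $v=(\lambda+d,y_{k-1}(\lambda),y_{k-2}(\lambda),\dots)$. Then
\begin{equation}\label{eq:comp}
\E G_\tau-d=R_k(\lambda,\tau)-d\Pr(\tau<Y_1)\qquad(\tau\in\T).
\end{equation}

\subsection{The Proof of Lemma \ref{lem:rec}}\label{app:rec}

Taking $\tau=0$ shows that $d_k\ge0$. If $d_j\ge d_{j-1}$ for all $j\le k$, then $R_{k+1}\ge R_k$. By induction, $d_{k+1}\ge d_k$ and $g_{k+1}\ge g_k$.

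The function $R_k(\cdot,\tau)$ is a non-decreasing affine function plus a non-negative combination of $d_1,\dots,d_{k-1}$. By induction, $d_k$ and $g_k$ are non-decreasing, convex and lower semicontinuous in $\lambda$. In particular, they are left-continuous as extended-valued functions.

Since $\E\tau\ge1$ in \eqref{eq:g}, we have $g_k(\lambda')\ge g_k(\lambda)+\lambda'-\lambda$ for $\lambda'>\lambda$. So $g_k$ has at most one zero, and it changes sign there. For $\lambda<0$, all $d_k$ vanish and $g_k(\lambda)<0$. Using $\tau=Y_2$ for the lower bound and (A2) for the upper bound, we also have
\begin{equation}\label{eq:gb}
2\lambda-C_2+d_{k-1}(\lambda)\le g_k(\lambda)\le\sup_{\tau\in\T}R_k(\lambda,\tau)\le\E M+\sum_{j=1}^{k-1}d_j(\lambda).
\end{equation}

We claim that $g_k(\lambda)<0$ implies $d_k(\lambda)<\infty$. By \eqref{eq:gb}, $d_{k-1}(\lambda)$ is finite and $R_k(\lambda,\cdot)$ is bounded above. Replacing $\tau$ by $\tau\vee Y_1$ leaves the sum in \eqref{eq:R} unchanged, so
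\[
R_k(\lambda,\tau)\le g_k(\lambda)+\E\Big[\one\{\tau<Y_1\}\int_0^{Y_1}(|\lambda|+c_t)\,dt\Big].
\]
The inner integral is an integrable variable that does not depend on $\tau$. Hence there is $\eta>0$ such that $R_k(\lambda,\tau)\le0$ whenever $\Pr(\tau<Y_1)\le\eta$. The ratio in \eqref{eq:d} is therefore bounded above, which proves the claim.

The function $g_1$ is finite and continuous, and $g_1(\lambda_g)\ge R_1(\lambda_g,Y_1)=0$. So it has a zero $\lambda_1\in[0,\lambda_g]$. Suppose that $\lambda_k$ exists. By the claim and \eqref{eq:gb}, $g_{k+1}$ is finite, and hence continuous, on $(-\infty,\lambda_k)$. Its left limit at $\lambda_k$ is $g_{k+1}(\lambda_k)\ge g_k(\lambda_k)=0$. So it has a zero $\lambda_{k+1}\in[0,\lambda_k]$. Evaluating \eqref{eq:gb} at $\lambda_k$ gives $d_{k-1}(\lambda_k)\le C_2$. \qed

\medskip
We record one consequence. If $\lambda\le\lambda_k$ and $d_k(\lambda)<\infty$, then
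\begin{equation}\label{eq:bell}
\sup_{\tau\in\T}\big[R_k(\lambda,\tau)-d_k(\lambda)\Pr(\tau<Y_1)\big]=0,\qquad\text{that is,}\qquad\Phi(y_k,y_{k-1},\dots)=d_k .
\end{equation}
Indeed, the bracket is non-positive by \eqref{eq:d} when $\Pr(\tau<Y_1)>0$, and by $g_k(\lambda)\le0$ otherwise. It tends to zero along a maximizing sequence for \eqref{eq:d}. The second form follows from \eqref{eq:comp}.

\subsection{The Proof of Theorem \ref{th:main}}\label{app:main}

For $\lambda\le\lambda_B$, put $h(\ell)=\sum_{i=1}^\ell d_{B-i}(\lambda)$ for $0\le\ell<B$. For $\lambda<\lambda_B$, put also $h(-1)=-d_B(\lambda)$. These numbers are finite by Lemma~\ref{lem:rec}.

A cycle that starts at level $\ell$ and ends with an update at time $\tau$ leaves the level $\ell'=\min(\ell+N_\tau,B)-1$. The difference $h(\ell')-h(\ell)$ equals $-d_{B-\ell}$ if $N_\tau=0$, and $\sum_{j=1}^{N_\tau-1}d_{B-\ell-j}$ otherwise. Thus, for $\tau\in\T$,
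\begin{equation}\label{eq:step}
\E\Big[\int_0^\tau(\lambda-c_t)\,dt+h(\ell')-h(\ell)\Big]=R_{B-\ell}(\lambda,\tau)-d_{B-\ell}(\lambda)\Pr(\tau<Y_1).
\end{equation}
When $\lambda=\lambda_B$ and $\ell=0$, we use this only for $\tau\ge Y_1$, and the last term is absent.

Fix $T>0$ and let $K=\min\{n:Z_n\ge T\}$. Under any online policy, $K\le H(T)+1$ and $\{K\ge n\}\in\mathcal G_{n-1}$.

\emph{Step 1: the lower bound.} Let $\lambda<\lambda_B$. By \eqref{eq:bell}, the right side of \eqref{eq:step} is non-positive for every $\ell\in\{0,\dots,B-1\}$ and every $\tau\in\T$. This includes times at which the battery is empty.

On $\{K\ge n\}$, apply this inequality conditionally on $\mathcal G_{n-1}$ to the bounded time $X_n\wedge(T-Z_{n-1})$. Then sum over $n$. The summation is justified because $\E K<\infty$ and the conditional absolute means are uniformly bounded. The $h$-terms telescope, and we obtain
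\[
\lambda T-\E\int_0^TC(t)\,dt\le2\max|h|.
\]
Divide by $T$, let $T\to\infty$, and then let $\lambda\uparrow\lambda_B$. This proves (i).

\emph{Step 2: the policy.} Now let $\lambda=\lambda_B$. For a starting level $\ell\ge1$, take $v_j=y_{B-\ell-j}$ and $X^*_\ell=\tau_0^v$. For $\ell=0$, take $v_0=\lambda_B$, $v_j=y_{B-j}$ for $j\ge1$, and $X^*_0=\tau^v_{Y_1}$. Each $X^*_\ell$ is energy-feasible and lies in $\T$. It makes \eqref{eq:step} equal to zero, by Lemma~\ref{lem:stop}, \eqref{eq:comp}, \eqref{eq:bell} and $g_B(\lambda_B)=0$.

Whenever the current level $e=\min(\ell+N_t,B)$ is positive, $V^v_t=U^{B-e}_t$. This holds for each $t$ by definition, and for all $t$ simultaneously by right-continuity. So $X_\ell^*$ is the first time at which $e\ge1$ and the cycle is in $\D^B_e$.

Since $y_k$ is non-decreasing in $k$, we have $0\le U^0\le\dots\le U^{B-1}$. Hence the sets are nested. Since $y_k(\lambda_{B+1})\le y_k(\lambda_B)$, the process $U^k$ for capacity $B+1$ is at most the one for capacity $B$. This proves (iii).

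\emph{Step 3: its cost.} Summing \eqref{eq:step} over the first $K$ complete cycles gives
\[
\E\int_0^TC(t)\,dt\le\E\int_0^{Z_K}C(t)\,dt\le\lambda_B(T+\E X_K)+\max h .
\]
For every $\eta>0$,
\[
\E X_K\le\eta T+(T+1)\max_\ell\E\big[X_\ell^*\one\{X^*_\ell>\eta T\}\big]=\eta T+o(T).
\]
Thus the average penalty is at most $\lambda_B$. Together with (i), this proves (ii). \qed

\subsection{The Proofs of Theorem \ref{th:full} and Corollary \ref{cor:age}}\label{app:full}

Fix a number $y$. Up to a null set, $\{\gamma_t\ge y\}$ is the event on which
\[
\esssup_{\tau\in\T,\ \tau\ge t}\E\Big[\int_t^\tau(y-c_s)\,ds\ \Big|\ \F_t\Big]=0.
\]
Allowing $\tau=t$ makes no difference here, because $\{\tau=t\}\in\F_t$. For $y=\lambda_B$, the left side is $U^0_t$. For $y=y_k(\lambda_B)$, it dominates $U^k_t\ge0$. This proves Theorem~\ref{th:full}.

For an age penalty the signal filtration is trivial, so each $U^k$ is deterministic. Also, $\gamma_t=\inf_{s>t}(s-t)^{-1}\int_t^sp(u)\,du$. Deterministic times give one inequality, and the other holds path by path.

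Now let $p$ be non-decreasing. If $p(t+)\ge y_k$, the integrand in \eqref{eq:U} is non-positive, so $U^k_t=0$. If $p(t+)<y_k$, stopping at the earlier of the next arrival and $t+\eta$ has positive reward for small $\eta>0$. So $U^k_t>0$. This gives the formula for $\tau_\ell$.

The threshold $\tau_B$ is finite because $\lambda_B\le\lambda_g<\sup p$, and the two inequalities follow from its definition. For continuous $p$ they give equality when $\tau_B>0$. When $\tau_B=0$, equality follows from the trivial bound $\bar p^*_B\ge p(0)$. \qed

\subsection{The Proof of Theorem \ref{th:asym}}\label{app:asym}

For $y<\lambda^\dagger$ and $i\ge0$, put
\[
a_i(y)=\E\int_0^{\sigma(y)}\one\{N_t>i\}\,dt .
\]
The time $\sigma(y)$ is non-decreasing in $y$. Hence so is $a_i$, and $|a_i(y)-a_i(y_*)|\le|m(y)-1|$. Since $\sigma(y)$ is independent of $N$,
\begin{equation}\label{eq:sums}
s(y):=\sum_{i\ge0}a_i(y)=\tfrac12\E[\sigma(y)^2],\qquad\sum_{i\ge0}(1+r)^ia_i(\bar y)=\E\int_0^{\sigma(\bar y)}\frac{e^{rt}-1}r\,dt<\infty .
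\end{equation}

\begin{lemma}\label{lem:two}
Let $v$ be admissible and non-increasing. For every $z<\lambda^\dagger$,
\begin{equation}\label{eq:low}
\Phi(v)\ge\Psi(z)+m(z)(v_0-z)-\sum_{i\ge0}(v_i-v_{i+1})a_i(z).
\end{equation}
If $v_0<\lambda^\dagger$, then also
\begin{equation}\label{eq:up}
\Phi(v)\le\Psi(v_0)-\sum_{i\ge0}(v_i-v_{i+1})a_i(v_{i+1}).
\end{equation}
\end{lemma}

\begin{proof}
We have $v_{N_t}=v_0-\sum_i(v_i-v_{i+1})\one\{N_t>i\}$. Stopping at $\sigma(z)$ gives \eqref{eq:low}.

For \eqref{eq:up}, let $v^{(i)}_j=v_{\min(i,j)}$. By Lemma~\ref{lem:stop}, the optimal time $\tau_0^{v^{(i+1)}}$ is at least $\sigma(v_{i+1})$. Using this time for $v^{(i)}$ gives
\[
\Phi(v^{(i)})-\Phi(v^{(i+1)})\ge(v_i-v_{i+1})a_i(v_{i+1}).
\]
Sum over $i$, noting that $\Phi(v^{(0)})=\Psi(v_0)$ and that $v^{(i)}=v$ for large $i$.
\end{proof}

The function $\Psi\ge0$ is convex, and $m(y)$ is a subgradient at $y$. Put $\lambda_\infty=y_*-\Psi(y_*)$ and
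\[
f_\infty(y)=\lambda_\infty-y+\Psi(y)=\int_{y_*}^y(m(u)-1)\,du .
\]
Then $f_\infty(y)\sim\kappa(y-y_*)^2/2$ as $y\to y_*$. By convexity, $f_\infty>0$ away from $y_*$.

Since $m>0$ near $y_*$, we have $\Psi(y_*)>0$, so $\lambda_\infty<y_*$. It follows that $\Psi(\lambda_\infty)=f_\infty(\lambda_\infty)>0$. Hence $\sigma(\lambda_\infty)$ is positive with positive probability, and $a:=a_0(\lambda_\infty)>0$.

For a trial value $\lambda$, write $f=f_\infty+\lambda-\lambda_\infty$. Apply \eqref{eq:up} to $(z,y_{k-1},y_{k-2},\dots)$, keep only the term $i=0$, and use \eqref{eq:comp} with $d=z-\lambda$. This yields the implication
\begin{equation}\label{eq:bar}
y_{k-1}\le z<\lambda^\dagger\ \text{ and }\ f(z)<(z-y_{k-1})a_0(y_{k-1})\quad\Longrightarrow\quad g_k(\lambda)<0\ \text{ and }\ y_k\le z .
\end{equation}

\emph{Step 1: the limit.} If $\lambda<\lambda_\infty$, then $f(y_*)<0$. Induction on $k$ in \eqref{eq:bar}, with $z=y_*$, gives $g_k(\lambda)<0$ for all $k$. Therefore $\lambda_B\ge\lambda_\infty$.

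From now on, let $\lambda=\lambda_B$, $\varepsilon=\lambda_B-\lambda_\infty\ge0$ and $\delta_j=y_j-y_{j-1}\ge0$. Then $\delta_j=0$ for $j\le0$, and $\sum_{j<B}\delta_j\le C_2$ by Lemma~\ref{lem:rec}. For $1\le k<B$, \eqref{eq:bell} and Lemma~\ref{lem:two} give
\begin{align}
\sum_{i\ge0}\delta_{k-i}\,a_i(z)&\ge f(z)+(m(z)-1)(y_k-z)&&\text{for }z<\lambda^\dagger,\label{eq:A}\\
\sum_{i\ge0}\delta_{k-i}\,a_i(y_{k-i-1})&\le f(y_k)&&\text{if }y_k<\lambda^\dagger.\label{eq:B}
\end{align}
Summing \eqref{eq:A} over $k$ with $z=y_*$ gives $(B-1)\varepsilon\le s(y_*)C_2$. Hence $\varepsilon\to0$.

\emph{Step 2: all but boundedly many $y_k$ are near $y_*$.} For $\eta>0$, let
\[
J=[y_*-2\eta,\,y_*+2\eta],\qquad\theta=a^{-1}\sup_J|m-1|=O(\eta).
\]
Fix $\eta$ so small that $J\subset(\lambda_\infty,\bar y)$, $\theta<\min(r,1)$, and $f_\infty<a\eta/4$ on $J$. Take $B$ so large that $\lambda_B<y_*-\eta$ and $f<a\eta/2$ on $J$. Below, $O_\eta(1)$ denotes a quantity bounded uniformly in $B$.

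If $1\le k\le B$ and $y_{k-1}\le y_*+\eta$, then \eqref{eq:bar} gives
\begin{equation}\label{eq:nojump}
g_k(\lambda_B)<0,\qquad y_k\le\max(y_{k-1},y_*-\eta)+\eta/2 .
\end{equation}
Since $g_B(\lambda_B)=0$, we conclude that $y_{B-1}>y_*+\eta$. Define
\[
k_1=\min\{k:y_k\ge y_*-\eta\},\qquad k_2=\max\{k:y_k\le y_*+\eta\}.
\]
By \eqref{eq:nojump}, $y_{k_1}\le y_*-\eta/2$ and $y_{k_2}\ge y_*+\eta/2$.

Use \eqref{eq:A} with $z=y_*-\eta$ for $1\le k<k_1$, and with $z=y_*+\eta$ for $k_2<k<B$. In both ranges, $(m(z)-1)(y_k-z)\ge0$. Summing over $k$ shows that each range has at most $s(z)C_2/f_\infty(z)$ elements. Therefore
\begin{equation}\label{eq:bulk}
k_2-k_1=B+O_\eta(1).
\end{equation}

\emph{Step 3: counting the remaining indices.} Let $k_1<k\le k_2$. By \eqref{eq:B}, $w_k:=\delta_k/f(y_k)$ satisfies $0\le w_k\le1/a$, provided that $f(y_k)>0$. In any case $\delta_k\le f(y_k)/a$. Since $f$ is $a\theta$-Lipschitz on $J$,
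\begin{equation}\label{eq:slow}
(1-\theta)f(y_k)\le f(y)\le(1+\theta)f(y_k)\qquad(y_{k-1}\le y\le y_k).
\end{equation}
Starting from $f(y_{k_1})>0$, this shows that $f>0$ on $[y_{k_1},y_{k_2}]$. So all $w_k$ are defined, and $\varepsilon=f(y_*)>0$. Put
\[
w=\sum_{k_1<k\le k_2}w_k,\qquad I=\int_{y_{k_1}}^{y_{k_2}}\frac{dy}{f(y)},\qquad s_\pm=\sum_{i\ge0}(1\pm\theta)^ia_i(y_*\pm\eta).
\]
By \eqref{eq:slow}, we have $(1-\theta)I\le w\le(1+\theta)I$ and
\[
(1-\theta)^i\le\frac{f(y_{k-i})}{f(y_k)}\le(1+\theta)^i\qquad(0\le i\le k-k_1).
\]

For an upper bound on $k_2-k_1$, take $z=y_k$ in \eqref{eq:A}. This gives
\[
1\le\sum_{i\ge0}a_i(y_*+\eta)\,\frac{\delta_{k-i}}{f(y_k)}.
\]
The fraction is at most $(1+\theta)^iw_{k-i}$ if $k-i>k_1$. Otherwise it is at most $(1+\theta)^i\delta_{k-i}/f_\infty(y_*-\eta/2)$. Summing over $k$, we get
\[
k_2-k_1\le s_+\Big(w+\frac{C_2}{f_\infty(y_*-\eta/2)}\Big).
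\]

For a lower bound, \eqref{eq:B} gives
\[
1\ge\sum_{0\le i<k-k_1}(1-\theta)^ia_i(y_*-\eta)\,w_{k-i}.
\]
When we sum over $k$ with $i$ fixed, at most $i$ terms of $w$ are missing, and each is at most $1/a$. Hence
\[
k_2-k_1\ge s_-w-a^{-1}\sum_{i\ge0}i\,a_i(y_*).
\]
The last sum is finite by \eqref{eq:sums}. Combining both bounds with \eqref{eq:bulk},
\begin{equation}\label{eq:count}
(1-\theta)s_-I-O_\eta(1)\le B\le(1+\theta)s_+I+O_\eta(1).
\end{equation}

\emph{Step 4: the constant.} Substitute $y=y_*+\sqrt\varepsilon\,u$ in $I$. On $J$, the function $f_\infty$ is bounded below by a positive multiple of $(y-y_*)^2$. Both endpoints of $I$ are at distance at least $\eta/2$ from $y_*$. Dominated convergence gives, as $B\to\infty$,
\[
\sqrt\varepsilon\,I\longrightarrow\int_{-\infty}^\infty\frac{du}{1+\kappa u^2/2}=\pi\sqrt{2/\kappa}.
\]
By \eqref{eq:sums} and dominated convergence, $s_\pm\to s(y_*)$ as $\eta\to0$. Multiply \eqref{eq:count} by $\sqrt\varepsilon$, let $B\to\infty$, and then let $\eta\to0$. We obtain $B\sqrt\varepsilon\to\pi s(y_*)\sqrt{2/\kappa}$. Since $s(y_*)=\frac12\E[\sigma(y_*)^2]$, this is the theorem. \qed

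\subsection{The Proof of Theorem \ref{th:wiener}}\label{app:wiener}

For $y\ge0$, let $\varphi_y(x)=(3y-x^2)_+^2/6$. This function is $C^1$ and piecewise $C^2$. The expression $\frac12\varphi_y''(x)+y-x^2$ is zero for $x^2<3y$ and negative for $x^2>3y$. It\^o's formula therefore gives
\begin{equation}\label{eq:phi}
\sup_{\tau}\E\int_0^\tau\big(y-(x+W_t)^2\big)\,dt=\varphi_y(x),
\end{equation}
and the supremum is attained at the first time that $(x+W_t)^2\ge3y$.

By the Markov property, $U^k_t=u_k(W_t)$ almost surely for each $t$, where
\[
u_k(x)=\sup_{\tau\text{ bounded}}\E\int_0^\tau\big(y_{k-N_t}(\lambda_B)-(x+W_t)^2\big)\,dt .
\]
The function $u_k$ is even, and $\varphi_{\lambda_B}=u_0\le u_k\le\varphi_{y_k}$.

We check that $u_k$ is continuous. For bounded $\tau$, It\^o's formula and Jensen's inequality give
\[
6\,\E\int_0^\tau(x+W_t)^2dt=\E(x+W_\tau)^4-x^4\ge(x^2+\E\tau)^2-x^4\ge(\E\tau)^2.
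\]
Times with $\E\tau>6y_k$ thus have negative reward and may be discarded. It follows that $u_k(x)+6y_kx^2$ is a finite supremum of convex polynomials in $x$, so it is continuous. By right-continuity, $U_t^k=u_k(W_t)$ then holds for all $t$ simultaneously.

Next let $0\le x<x'$, and put $\xi'_t=x'+W_t$. Let $\xi_t=x-W_t$ until the two paths meet, and $\xi_t=\xi'_t$ afterwards. These are Wiener processes started at $x$ and $x'$, and they generate the same filtration. Before the meeting, $\xi_t\le\xi'_t$ and $\xi_t+\xi'_t\ge0$. Hence $|\xi_t|\le|\xi'_t|$ at all times, and $u_k(x)\ge u_k(x')$.

Consequently $\{u_{B-\ell}=0\}=\{|x|\ge\beta_\ell\}$ for some $\beta_\ell\le\sqrt{3y_{B-\ell}}$, and $\beta_B=\sqrt{3\lambda_B}$. Theorem~\ref{th:main} gives optimality and the order of the thresholds.

Finally, $\sigma(y)$ is the exit time of $W$ from $(-\sqrt{3y},\sqrt{3y})$. It has an exponential moment, and
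\[
\Psi(y)=\tfrac32y^2,\qquad m(y)=3y,\qquad\E[\sigma(y)^2]=\tfrac53(3y)^2.
\]
So (A3) holds with $y_*=1/3$ and $\kappa=3$. Theorem~\ref{th:asym} gives the limit $1/6$ and the constant $\pi^2(5/3)^2/6=25\pi^2/54$. \qed

\subsection{The Proof of Theorem \ref{th:convex}}\label{app:convex}

\emph{Step 1: an ordered representation.} We represent the penalty at time $t$, when the last update was at time $s$, by a quantity $L(s,t)$ that is non-increasing in $s$ on every sample path. For a non-decreasing age penalty, take $L(s,t)=p(t-s)$.

For the Wiener problem, $(W_t-W_s)^2$ lacks this property. We use an auxiliary system, in which the source observes a standard Wiener process $b$ and
\[
L(s,t)=\Big(b_t-\min_{s\le u\le t}b_u\Big)^2.
\]
This penalty is non-increasing in $s$, and it restarts at stopping times.

By Tanaka's formula and Skorokhod's lemma \cite[Ch.~VI]{RY}, the process $b_t=\int_0^t\operatorname{sgn}(W_u)\,dW_u$ is a Wiener process and $|W_t|=b_t-\min_{u\le t}b_u$. So the reference cycle of the auxiliary system is that of the Wiener problem with a smaller signal filtration. This has two consequences.
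\begin{itemize}
\item The suprema in \eqref{eq:g} and \eqref{eq:d} are taken over fewer stopping times. By induction, the auxiliary $d_k$ and $g_k$ are no larger than the original ones, so the zero of $g_B$ is no smaller. Hence Theorem~\ref{th:main}(i) holds in the auxiliary system with the Wiener value $\bar p^*_B$ as the bound.
\item The policies of Theorem~\ref{th:wiener} use only the absolute error and the battery level. They have the same cost in both systems.
\end{itemize}

\emph{Step 2: feasibility.} Let $A[s,t]$ be the number of updates in $[s,t]$. A sequence of updates is energy-feasible with capacity $B$ if and only if
\begin{equation}\label{eq:feas}
A[0,t]\le H(t)\quad\text{and}\quad A[s,t]\le B+H(t)-H(s)\qquad(0\le s\le t).
\end{equation}
Necessity is clear. For sufficiency, suppose that the first infeasible update occurs at time $t$. If no energy has been lost by then, the first inequality fails. Otherwise the second fails, with $s$ the last time at which a unit was lost.

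\emph{Step 3: interleaving.} Run the optimal policies for capacities $B-1$ and $B+1$ with the same arrivals $H$ and the same $L$. Merge their update times, with multiplicity, into $\tilde Z_1\le\tilde Z_2\le\cdots$. These are finite stopping times. Give the odd-indexed times to one new policy and the even-indexed times to another.

By \eqref{eq:feas}, an interval $[s,t]$ contains at most $2(B+H(t)-H(s))$ merged times, and $[0,t]$ contains at most $2H(t)$. The indices of the times in an interval are consecutive. So each new policy satisfies \eqref{eq:feas}, and both are online with capacity $B$.

Fix $t$, let $n$ be the number of merged times up to $t$, and put $\tilde Z_0=\tilde Z_{-1}=0$. The latest updates of the two new policies are at $\tilde Z_n$ and $\tilde Z_{n-1}$. One of the original policies last updated at $\tilde Z_n$, and the other no later than $\tilde Z_{n-1}$. Since $L(\cdot,t)$ is non-increasing, the sum of the two new penalties is at most the sum of the two original penalties.

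Integrate over $[0,T]$, take expectations, divide by $T$, and apply Theorem~\ref{th:main}(i) to each new policy. This gives $2\bar p^*_B\le\bar p^*_{B-1}+\bar p^*_{B+1}$. \qed

\end{document}
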